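# Optimal critical concentration in the mixed population Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find how many agents must change their way of selecting strategies in order to remove the crowds from a Minority Game, when any selection rule is allowed. The game has $N$ agents with two random strategies each, $P=2^m$ real histories and zero initial scores. For $N\gg P^2$ and sufficiently long runs of polynomial length, the critical concentration is an explicit number $q_c\simeq 2/\sqrt{\pi P}$. Thermal rules need a concentration tending to one. Below $q_c$, every rule leaves a volatility at least of order $N/\sqrt P$. Above $q_c$, numbered agents who observe only the winning side can reduce it to the absolute minimum $1/2+o(1)$ if tied strategies are chosen in a fixed order, and to $O(\sqrt{N\ln N/P})$ if they are chosen by coin toss. The construction also applies when $P$ is proportional to $N$, where it needs only $O(\sqrt{N\ln N})$ agents.

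---

In the Minority Game (MG) of Challet and Zhang [1], $N$ agents try over and over to pick the less popular of two options, using strategies which respond to the last $m$ outcomes. For small $m$ they move in crowds, and the volatility $\sigma$ far exceeds the value $\sqrt N/2$ given by random play [2]. Jefferies, Hart, Johnson and Hui [3] asked what concentration $q$ of agents must select their strategies differently in order to cure this. They considered thermal agents [4], who use their worse strategy with probability $\theta\le1/2$. Their crowd theory multiplies $\sigma$ by $1-2q\theta$, which gives a critical concentration tending to 1 as $N$ grows. Zhong *et al.* [5] later used contrarians, and found by simulation and approximate arguments a best concentration tending to $1/2$. This is the lowest large-$N$ figure that we know of for this game. Related work treats unpredictability in mixed populations [6], the steering of prices by changing the population, and the pinning of agents in network variants [7]. Perfect coordination has been obtained in a variant where all the agents are rational [8].

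Here we optimize over every possible selection rule. We prove a lower bound on the concentration, and construct a rule which attains it for $N\gg4^m$. The optimal concentration is exponentially small in $m$. The rule drives the outcomes round a de Bruijn cycle, so that the current history is always one that has contributed least to the strategy scores. The crowd responding to that history is then small enough for a few agents to cancel.

The game is that of Ref. [3], apart from the rule of the generalized agents. The number $N$ is odd, the options are $\pm1$, and there are $P=2^m$ histories, with $m\ge1$. Agent $i$ holds two strategies $a_i,b_i$, all drawn independently and uniformly from $\{\pm1\}^P$. If $A_t$ is the sum of the actions at time $t=0,1,\dots$, the outcome is $w_t=-\operatorname{sgn}A_t$. The history $\mu_t$ consists of the previous $m$ outcomes, with $\mu_0$ given. Every strategy starts with no virtual points and gains one whenever it recommends the outcome.

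There are $N-K$ 'MG agents', who use their higher-scoring strategy. They resolve equal scores either by a fresh fair coin (*coin-toss ties*) or by using $a_i$ (*fixed ties*). The other $K=qN$ 'generalized agents' choose between their own two strategies by an arbitrary rule. They may communicate, and may know everyone's strategies and coins. We call a rule *local* if they are numbered $1,\dots,K$ and each uses only her number, her own strategies, the parameters of the game and the public record of outcomes.

We discard $T\ge P$ steps and measure the volatility over the next $T$ [9]:

$$\sigma^2=\frac1{4T}\sum_{t=T}^{2T-1}\mathbb E\,A_t^2 .\tag{1}$$

The expectation is the average over runs. Since $A_t$ is odd, $\sigma\ge1/2$. Put

$$c_k=4^{-k}\binom{2k}{k},\qquad q_c=\frac{2c_P}{1+2c_P},\qquad \Delta=(N-K)c_P-\frac K2=Nc_P\Big(1-\frac q{q_c}\Big).\tag{2}$$

The numbers $c_k$ decrease, with $c_0=1$ and $c_k\sim1/\sqrt{\pi k}$. We shall prove three statements.

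**Result 1.** *Let $\lambda=[2N\ln(2\cdot3^PPNT)]^{1/2}$. If $\Delta>\lambda$, then for every rule and either tie convention,*

$$\sigma^2\ge\frac18\Big(1-\frac1N\Big)\Big(1-\frac PT\Big)(\Delta-\lambda)^2 .\tag{3}$$

*With fixed ties, $T$ may be replaced by 1 in $\lambda$.*

**Result 2.** *Let $L=\lceil5\ln(NPT)\rceil$ and $t_0=2P^2(P+2)\lceil\log_2N\rceil+P^2$. Suppose that $T\ge t_0$ and $K\ge q_cN+\sqrt{8NL}$. With coin-toss ties there is a local rule for which*

$$\sigma^2\le 250\,NL/P+1100\,L^2 .\tag{4}$$

*With fixed ties, $T$ may be replaced by 1 in $L$, and there is a local rule for which, with probability at least $1-N^{-3}$, $|A_t|=1$ for all $t\ge t_0$. In particular $\sigma^2\le1/4+1/(4N)$.*

**Result 3.** *Fix $m$ and an integer $0\le r<P$, and put*

$$c^+=(1+2^{-r-1})\,c_{P-r},\qquad q^+=\frac{2c^+}{1+2c^+}.\tag{5}$$

*Suppose that ties are resolved by coin toss, and that $q\ge q^++\epsilon$ for a fixed $\epsilon>0$. Then there is a local rule for which, with probability $1-e^{-\Omega(N)}$, $|A_t|=1$ at all times after the first $O(\ln N)$ steps.*

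We begin by calculating the size of a crowd. Write $\omega=(a+b)/2$ and $\xi=(a-b)/2$ for a typical agent. The entries $\xi^\mu$ are independent, and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $D_\mu$ be the sum of the outcomes which have so far followed history $\mu$. Strategy $a$ then leads strategy $b$ by $\xi\cdot D$ points. We call $(\mu,D)$ the *state*.

The distribution of $\xi$ is symmetric, so under either tie convention the mean action of an MG agent in a given state is

$$f_\mu(D)=\mathbb E[\xi^\mu\operatorname{sgn}(\xi\cdot D)]
=\operatorname{sgn}(D_\mu)\Big[\tfrac12\Pr(|Z|<|D_\mu|)+\tfrac14\Pr(|Z|=|D_\mu|)\Big].\tag{6}$$

Here $Z=\sum_{\nu\ne\mu}\xi^\nu D_\nu$ and $\operatorname{sgn}0=0$.

Let $S_k$ denote a sum of $k$ entries of $\xi$. Since $S_k+k$ is binomial with parameters $2k$ and $\frac12$, we have $\Pr(S_k=0)=c_k$. Conditioning on one of its terms $\xi^\mu$ gives $c_k=\frac12c_{k-1}+\frac14\Pr(|S_{k-1}|=1)$, and hence

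$$\Pr(\xi^\mu\ne0,\ S_k=0)=c_k-\tfrac12c_{k-1}\le\tfrac12c_k .\tag{7}$$

Comparing this expression for $c_k$ with Eq. (6), we obtain

$$f_\mu(D)=c_kD_\mu\quad\text{if $D\in\{0,\pm1\}^P$ has $k$ non-zero entries.}\tag{8}$$

This crowd size was found by Acosta *et al.* [10]. Multiplying Eq. (8) by $D_\mu$ and summing over $\mu$ shows that $\mathbb E|S_k|=kc_k$.

For general $D$ we need the inequality

$$|f_\mu(D)|\le c_k\quad\text{if at least $k\ge1$ histories $\nu$ satisfy }|D_\nu|\ge|D_\mu| .\tag{9}$$

It adapts the standard argument that majority voting maximizes total influence [11]. By symmetry we may take all entries of $D$ to be non-negative. Suppose $D_\nu\ge D_\mu$, and let $\xi'$ be $\xi$ with these two entries exchanged. Then

$$2(f_\nu-f_\mu)=\mathbb E\big[(\xi^\nu-\xi^\mu)\big(\operatorname{sgn}(\xi\cdot D)-\operatorname{sgn}(\xi'\cdot D)\big)\big]\ge0,$$

because $\xi\cdot D-\xi'\cdot D=(\xi^\nu-\xi^\mu)(D_\nu-D_\mu)$. Summing over $k$ such histories gives $kf_\mu\le\mathbb E[S_k\operatorname{sgn}(\xi\cdot D)]\le kc_k$, which is Eq. (9).

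Next consider what the generalized agents can set against this crowd. An agent *pushes for* the outcome $w$ if she takes action $-w$ whenever one of her strategies permits it. Her action multiplied by $w$ is then $w\omega^\mu-|\xi^\mu|$. This is its smallest possible value, and its mean is $-\frac12$.

Give every MG agent a coin for each time, whether or not she needs it. Let $X_t(\mu,D,w)$ be the value that $wA_t$ would take if the state at time $t$ were $(\mu,D)$ and all generalized agents pushed for $w$. For non-random arguments this is a sum of $N$ independent terms $\pm1$, with

$$\mathbb E\,X_t(\mu,D,w)=(N-K)\,wf_\mu(D)-K/2 .\tag{10}$$

By Hoeffding's inequality [12], a deviation of at least $u$ in a given direction has probability at most $e^{-u^2/(2N)}$. With fixed ties $X_t$ does not depend on $t$. The actual state is correlated with the strategies, so we shall always apply this estimate simultaneously to a non-random list of states.

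We can now prove Result 1. Suppose that $D\in\{0,\pm1\}^P$ and $D_\mu\neq0$. By Eqs. (8) and (10), $X_t(\mu,D,D_\mu)$ has mean at least $\Delta$. There are at most $2T\cdot3^PP$ such triples $(t,\mu,D)$ with $t<2T$. Hence, with probability at least $1-1/N$, all of them satisfy

$$X_t(\mu,D,D_\mu)\ge\Delta-\lambda>0 .\tag{11}$$

With fixed ties no union over $t$ is needed.

On this event $D$ stays in $\{0,\pm1\}^P$, by induction on time. If $D_\mu=0$ at the current history, it becomes $\pm1$. If $D_\mu=\pm1$, then $D_\mu A_t\ge\Delta-\lambda$ whatever the generalized agents do, so the outcome is $-D_\mu$ and $D_\mu$ returns to zero. Thus the period-two dynamics of the basic MG [2,10] survives every rule. Every second visit to each history has $|A_t|\ge\Delta-\lambda$, and this accounts for at least $(T-P)/2$ of the terms in Eq. (1). Equation (3) follows.

For the construction we view the outcomes as a walk on the de Bruijn graph, as in Ref. [13]. Its vertices are the histories, and the edge $(\mu,w)$ leads to the history obtained by appending $w$. Each vertex has two incoming and two outgoing edges. There is a cycle $v_0=\mu_0,v_1,\dots,v_{P-1}$ passing once through every vertex [14]. Let $h_\mu$ be the outcome which follows this cycle from $\mu$, and put $x_\mu=h_\mu D_\mu$.

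Suppose that the walk starts from $(v_0,0)$ and follows the cycle for $\ell P+j$ steps, where $0\le j<P$. It is then at $v_j$, with

$$x_{v_i}=\ell+1\quad(i<j),\qquad x_{v_i}=\ell\quad(i\ge j).\tag{12}$$

The current history has the smallest $|D_\mu|$, so Eq. (9) gives $|f_\mu(D)|\le c_P$ at every step. This is the same constant as in the lower bound, which is why the two thresholds agree.

The MG agents also settle down along this walk. Their point difference is

$$\xi\cdot D=\ell S+S',\qquad S=\sum_{i<P}h_{v_i}\xi^{v_i},\qquad S'=\sum_{i<j}h_{v_i}\xi^{v_i}.$$

Since $|S'|<P$, its sign is the same for all $\ell\ge P$. Let $z_j$ be the state (12) with $\ell=P$. On every later lap, the MG agents respond at $v_j$ exactly as they would in $z_j$. A tie there means $S'=S-S'=0$, which has probability $p_j=c_jc_{P-j}$. Squaring the series $\sum_kc_ks^k=(1-s)^{-1/2}$ gives

$$\sum_{j<P}p_j\le1 .\tag{13}$$

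To cancel the crowd accurately, the generalized agents must measure it using the outcomes alone. A measurement may knock the walk off the cycle, so they need a way to recover.

Call an integer function $n$ on the edges a *circulation* if inflow equals outflow at every vertex. Define its *excess* by $x^*_\mu=n(\mu,h_\mu)-n(\mu,-h_\mu)$. Suppose that a walk from $(v_0,0)$ has used each edge $e$ fewer than $n(e)$ times, and continue it by the prescription

$$w=h_\mu\ \text{ if }x_\mu<x^*_\mu,\qquad w=-h_\mu\ \text{ otherwise.}\tag{14}$$

*When the total length of the walk reaches $\sum_en(e)$, it is at $v_0$ with $x=x^*$.*

This follows from the last-exit argument for Eulerian circuits [14]. Regard $n(e)$ as an allowance of traversals of $e$. Equation (14) selects the cycle edge precisely when it has strictly more allowance left than the other edge. Hence no allowance is exceeded while the current vertex has some left, and at each vertex the cycle edge runs out last. Stop when the walk first stands at a vertex with no outgoing allowance. This vertex is $v_0$, since at any other the arrivals would exceed the total inflow. The unused allowances now form a non-negative circulation which vanishes on the edges out of $v_0$, and hence on those into it. So the cycle edge out of $v_{P-1}$ is exhausted, and therefore both edges out of $v_{P-1}$ are. Continuing backwards round the cycle shows that every edge is exhausted, as claimed.

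We can now define the rule for Result 2. At $v_j$, write $w=h_{v_j}$. To *play level $\tau$* means that agents $1,\dots,\tau$ push for $w$ while agents $\tau+1,\dots,K$ push for $-w$. A *test* of level $\tau$ at $z_j$ has three parts:

1. Starting from $(v_0,0)$, all generalized agents push along the cycle until $z_j$ is reached.
2. They play level $\tau$ once and note the outcome.
3. They all push for the outcomes (14), with $n\equiv P+2$ and hence $x^*=0$.

If the pushes succeed, the test lasts $2P(P+2)$ steps and ends at $(v_0,0)$.

For each $j$ the agents perform a bisection on $\{0,\dots,K\}$, taking for granted that level $0$ gives $-w$ and level $K$ gives $w$. After at most $\lceil\log_2N\rceil$ tests they have a level $\tau_j$ which gave $w$, while $\tau_j-1$ gave $-w$. When all $P$ levels are known, they push along the cycle for $P$ laps. These preparations end by time $t_0$. From then on, at $v_j$, they play level $\tau_j$ if ties are fixed. With coin-toss ties they play level

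$$\tau_j'=\min(K,\tau_j+4u_j),\qquad u_j=\big\lceil\sqrt{2Np_jL}\,\big\rceil+2L .\tag{15}$$

If an intended outcome ever fails to occur, they use their first strategies thereafter. The rule is local.

To analyze it, note that playing level $\tau$ in state $z_j$ at time $t$ gives

$$wA_t=Y_j(\tau)+\eta_{t,j}.\tag{16}$$

Here $\eta_{t,j}$ is the sum of $w\xi^{v_j}$ times the agent's $\pm1$ coin, taken over the tied MG agents. With fixed ties we set $\eta_{t,j}=0$. The function $Y_j$ depends only on the strategies. Passing from $\tau-1$ to $\tau$ lowers it by 2 if agent $\tau$'s strategies differ at $v_j$, and otherwise leaves it unchanged.

A test with successful pushes follows one of $2P$ non-random walks, determined by $j$ and the outcome in part 2. These walks contain at most $4P^2(P+2)\le8P^3$ steps $(\mu,D,w)$ in all. Each step satisfies $wf_\mu(D)\le c_P$. In parts 1 and 2 this follows from Eqs. (9) and (12), while in part 3 we have $wD_\mu\le0$. By Eq. (10), the mean of $X_t$ for each such step is at most

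$$\Delta=-(c_P+\tfrac12)(K-q_cN)\le-\sqrt{2NL}.$$

Consider the following conditions, for all $t<2T$ and all $j$:

(i) $X_t(\mu,D,w)<0$ for each of these steps.

(ii) $|\eta_{t,j}|\le u_j$.

(iii) Among any $4u_j$ consecutively numbered generalized agents, at least $u_j$ have strategies which differ at $v_j$.

By Hoeffding's inequality, each instance of (i) fails with probability at most $e^{-L}$, and each instance of (iii) with probability at most $e^{-u_j/2}\le e^{-L}$. The variable $\eta_{t,j}$ is a sum of independent centered terms, bounded by 1, with total variance at most $Np_j$. By Bernstein's inequality [12], each instance of (ii) fails with probability at most $2e^{-L}$. The total failure probability is therefore at most

$$(16P^3T+4PT+PN)\,e^{-L}\le21N^{-4}\le N^{-3},$$

since the hypothesis on $K$ forces $N\ge8L>21$. With fixed ties only (i) is needed, and it does not involve $t$. We may then replace $T$ by 1 and obtain (i) at all times.

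Assume that these conditions hold. By (i), all the joint pushes succeed, and levels $0$ and $K$ behave as the bisection supposes. With fixed ties, $Y_j(\tau_j-1)>0>Y_j(\tau_j)$. These are odd integers differing by at most 2, so

$$Y_j(\tau_j)=-1 .\tag{17}$$

Level $\tau_j$ thus keeps the walk on the cycle and gives $|A_t|=1$, on every lap. This proves Result 2 for fixed ties.

With coin-toss ties, the bisection and (ii) give $-u_j-2<Y_j(\tau_j)<u_j$. If $\tau_j'=K$, the outcome is $w$ by (i). Otherwise (iii) gives $Y_j(\tau'_j)\le Y_j(\tau_j)-2u_j<-u_j$, and the outcome is $w$ by (ii). In both cases $Y_j(\tau_j')\ge Y_j(\tau_j)-8u_j$. The walk therefore stays on the cycle until time $2T$, with $|A_t|\le10u_j+2\le11u_j$ at $v_j$. Each $j$ occurs at most $2T/P$ times in Eq. (1), and Eq. (13) gives $\sum_ju_j^2\le4NL+18PL^2$. Allowing $|A_t|\le N$ on the failure event, we find

$$\sigma^2\le\frac{121}{2P}\,(4NL+18PL^2)+\frac1{4N}.$$

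This implies Eq. (4) and completes the proof of Result 2.

To obtain Result 3, the generalized agents first arrange the scores so that ties disappear. We need to know which excesses are available in Eq. (14). The real circulations form a space of dimension $2P-(P-1)=P+1$. A circulation of zero excess takes one value on the two edges leaving each vertex, and this is the average of the values at the two predecessors. It is therefore constant, by the maximum principle. So the map from circulations to excesses has rank $P$. It is defined over the rationals, hence there is an integer $Q\ge1$ such that every vector in $Q\mathbb Z^P$ is the excess of an integer circulation. Adding a constant makes that circulation as large as we wish.

Number the histories $1,\dots,P$. Let $R$ consist of the last $r$ of them, and $U$ of the rest. Absorb the sign $h_\nu$ into $\xi^\nu$, so that the point difference is $\xi\cdot x$. Take a multiple $B\ge4P$ of $Q$, and put $M=B^{P+1}$. Define

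$$x'_\nu=\begin{cases}M,&\nu\in U,\\ M-B^\nu,&\nu\in R,\end{cases}\qquad\qquad x''_\nu=M-B^\nu\ \text{ for all }\nu.$$

The new walk makes $M$ laps of the cycle, moves to $x'$ by Eq. (14), moves to $x''$ in the same way, and then follows the cycle for ever. We claim that $wf_\mu\le c^+$ at every step.

The first $M$ laps are covered by Eq. (12). During each of the two moves, every coordinate stays between its target minus one and its starting value, and so is positive. Steps with $w=-h_\mu$ therefore have $wf_\mu\le0$. In the first move, a step with $w=h_\mu$ has $x_\mu\le M-1$, while all coordinates in $U$ are at least $M-1$. Equation (9) then gives $|f_\mu|\le c_{P-r}$. It gives the same bound at $x'$ itself, for every $\mu$.

In the second move,

$$\|x-x'\|_1\le\sum_{\nu\in U}(B^\nu+1)<B^{P-r+1},$$

and every entry of $x'$ is a multiple of $B^{P-r+1}$. Hence $\xi\cdot x$ has the sign of $\xi\cdot x'$ unless the latter vanishes. Each power of $B$ exceeds the sum of the lower ones, so this happens only if $\xi$ vanishes on $R$ and sums to zero on $U$. Equation (7) now gives

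$$|f_\mu|\le c_{P-r}+\Pr(\xi^\mu\ne0,\ \xi\cdot x'=0)\le c_{P-r}+2^{-r-1}c_{P-r}=c^+ .\tag{18}$$

On the final laps,

$$\xi\cdot x=(M+\ell)\sum_\nu\xi^\nu-\sum_\nu\xi^\nu B^\nu+S',\qquad \ell\ge0,\quad|S'|<P.$$

For $\xi\ne0$, the magnitude of $\sum_\nu\xi^\nu B^\nu$ lies strictly between $P$ and $M-P$. So $\xi\cdot x$ is non-zero and has the sign of $\xi\cdot x''$. Equation (18) therefore persists, which proves the claim. Moreover every MG agent with two distinct strategies now uses the same one for ever.

Perform the tests using this walk, with $z_j$ the states on the first of its final laps, and return to $(v_0,0)$ using a sufficiently large constant $n$. The number and lengths of the possible test walks depend only on $m$ and $r$. The tests and one last approach to $x''$ thus take $O(\ln N)$ steps. Since $q\ge q^++\epsilon$, Eq. (10) gives $\mathbb E X_t\le-\epsilon N/2$ for every step of these walks. Condition (i) therefore holds throughout this period with probability $1-e^{-\Omega(N)}$. In the new states $z_j$ we have $\eta_{t,j}=0$, so Eq. (17) applies at all later times. This proves Result 3.

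We now read off the critical concentration. Let $N\to\infty$ with $P^2/N\to0$, let $T\ge t_0$ be bounded by a power of $N$, and fix $\epsilon>0$. Both $\lambda$ and $\sqrt{NL}$ are then $o(Nc_P)$. Results 1 and 2 give

$$\begin{aligned}
q\le(1-\epsilon)q_c:&\quad \sigma\ge(1-o(1))\Big(1-\frac q{q_c}\Big)\frac{Nc_P}{\sqrt8}\gg\sqrt N&&\text{for every rule},\\
q\ge(1+\epsilon)q_c:&\quad \sigma=\tfrac12+o(1)&&\text{for a local rule, fixed ties},\\
q\ge(1+\epsilon)q_c:&\quad \sigma=O\big(\sqrt{N\ln N/P}\,\big)&&\text{for a local rule, coin-toss ties}.
\end{aligned}\tag{19}$$

Under either convention, $q_c$ is exactly the concentration at which volatility of order $N/\sqrt P$ can be removed. It is also exactly the boundary between worse-than-random and better-than-random play if ties are fixed, or if $P\gg\ln N$. For fixed $m$ and coin-toss ties that boundary lies between $q_c$ and $q^+$, and the choice $r=m$ gives $q^+/q_c=1+O(m2^{-m})$. The table gives these large-$N$ values.

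| $m$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $q_c$ | $35/99\approx0.354$ | 0.282 | 0.219 | 0.123 | 0.0341 |
| $q^+$ | $25/57\approx0.439$ | 0.337 | 0.248 | 0.130 | 0.0342 |
| $r$ used | 1 | 2 | 3 | 5 | 10 |

Result 2 is not confined to $N\gg P^2$. If $P$ is proportional to $N$, then $q_cN=O(\sqrt N)$. For polynomial $T\ge t_0$, a group of $O(\sqrt{N\ln N})$ agents then achieves $\sigma=1/2+o(1)$ with fixed ties, and $\sigma=O(\ln N)$ with coin-toss ties.

The proof of Result 1 also shows why thermal rules do so much worse. Suppose that each generalized agent independently uses her worse strategy with a probability $\theta(|\xi\cdot D|)\le\theta_{\max}$, and treats ties like an MG agent. In a state covered by Eq. (8) with $D_\mu\neq0$, the quantity $D_\mu A_t$ is a sum of $N$ independent terms $\pm1$. By symmetry among the $k$ non-zero entries of $D$, its mean is

$$(N-K)c_k+\frac Kk\,\mathbb E\big[(1-2\theta(|S_k|))\,|S_k|\big]\ge N(1-2q\theta_{\max})\,c_k .$$

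Hence Result 1 holds for such rules with $\Delta$ replaced by $Nc_P(1-2q\theta_{\max})$, keeping $T$ in $\lambda$. The prefactor of Ref. [3] thus appears in a rigorous lower bound. In the regime of Eq. (19), no fixed $q<1$ suffices when $\theta\le\frac12$, and no fixed $q<\frac12$ suffices for any function $\theta$.

Some limitations remain. Result 1 is informative only when $N$ is at least of order $P^2$, and we do not know whether the number of agents in Result 2 is optimal for larger $P$. With coin-toss ties it covers times with $\ln T=o(N/P)$, beyond which rare coin tosses might help the generalized agents. For unlimited times we can let the tied MG agents push as well. By Eq. (7) this replaces $c_P$ by $c_{P-1}/2$ in $\Delta=(N-K)c_P-K/2$, and removes $T$ from $\lambda$, at a cost of about a factor of two in the concentration. For fixed $m$ and coin-toss ties, we have not decided whether better-than-random play is possible between $q_c$ and $q^+$. Finally, our agents follow an agreed plan and remember more than $m$ outcomes, and we do not claim that the plan is an equilibrium.

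To conclude, the high critical concentration found in Ref. [3] is a property of rules which respond only to the point difference. When every rule is allowed, $N\gg P^2$ and the runs have polynomial length, the crowds can be removed at any concentration above $q_c\simeq2/\sqrt{\pi2^m}$, and at none below it.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999); R. Manuca, Y. Li, R. Riolo and R. Savit, adap-org/9811005.

[3] P. Jefferies, M. Hart, N.F. Johnson and P.M. Hui, J. Phys. A **33**, L409 (2000), cond-mat/0005043.

[4] A. Cavagna, J.P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[5] L.-X. Zhong, D.-F. Zheng, B. Zheng and P.M. Hui, cond-mat/0412524.

[6] T. Galla and A. De Martino, arXiv:0712.0337. There any positive fraction of suitable agents produces an efficient phase, where efficiency means unpredictability and not small volatility.

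[7] D.M.D. Smith and N.F. Johnson, physics/0605065; J.-Q. Zhang *et al.*, arXiv:1308.0765 and arXiv:1511.01189.

[8] H. Rajpal and D. Dhar, arXiv:1802.06770. Their agents also coordinate through the public record alone.

[9] Equation (1) measures deviations of the attendance from $N/2$. Subtracting the time average of $A_t$ would only improve the upper bounds. In Result 1, each crowded visit and the preceding visit to the same history have $A_t$ of opposite signs, so the two values differ by at least $\Delta-\lambda$. The window contains at least $(T-2P)/2$ disjoint pairs of this kind. Equation (3) therefore holds for the centered variance with $\frac18(1-P/T)$ replaced by $\frac1{16}(1-2P/T)$.

[10] G. Acosta, I. Caridi, S. Guala and J. Marenco, arXiv:1101.5828. These authors prove strict period-two dynamics for a population containing every pair of strategies once. Our proof of Result 1 extends their induction to random populations containing arbitrary generalized agents.

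[11] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 2.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Chap. 2. Hoeffding: a sum of $n$ independent variables, each confined to an interval of length $d$, exceeds its mean by $u$ or more with probability at most $e^{-2u^2/(nd^2)}$. Bernstein: a sum of independent centered variables bounded by 1, with total variance at most $v$, exceeds $\sqrt{2vL}+2L/3$ in magnitude with probability at most $2e^{-L}$.

[13] D. Challet and M. Marsili, cond-mat/0004196; P. Jefferies, M.L. Hart and N.F. Johnson, cond-mat/0103259. The latter identifies Eulerian trails, on which $D$ returns to its starting value, as attractors of the basic MG.

[14] N.G. de Bruijn, Proc. Kon. Ned. Akad. Wetensch. **49**, 758 (1946); T. van Aardenne-Ehrenfest and N.G. de Bruijn, Simon Stevin **28**, 203 (1951).
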